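\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\N{\mathbb{N}}
\def\sF{\mathcal{F}}
\def\sC{\mathcal{C}}
\def\sE{\mathcal{E}}
\def\tv{\tilde{v}}
\def\ta{\tilde{a}}
\def\ts{\tilde{s}}
\def\hs{\hat{s}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf When competition eliminates insider profits:\\[1mm]
Linear equilibria of Kyle models with arbitrarily correlated signals}

\ \\

Claude. Autonomous unpublished manuscript
\end{center}

\begin{verse}{\sc Abstract}:
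We consider the discrete-time Kyle model with several risk-neutral insiders, each of whom observes one Gaussian signal. The signals' covariance matrix is arbitrary and may be singular. We prove that, along any sequence of linear equilibria in which the number $N$ of trading times tends to infinity, insider profits vanish if and only if at least two insiders each know the stock's value. The same condition characterizes strong-form efficiency before the close. When it holds, profits are of order $N^{-1/2}$ and the pricing error decays geometrically. When it fails, profits are bounded away from zero, even if every signal is shared by several insiders. The bounds apply to every linear equilibrium; we do not address existence for general covariance matrices.
\end{verse}

\section{Introduction}

Kyle (1985) shows that a monopolistic insider releases her information gradually and keeps a positive profit however often the market opens. Holden and Subrahmanyam (1992) show that this fails when there are several insiders who all know the stock's value: as trading becomes frequent, their information enters the price at once. Foster and Viswanathan (1996) and Back, Cao, and Willard (2000) find that gradual trading and positive profits return when the insiders' signals are imperfectly correlated. Choi and Larsen (2026) prove that the discrete-time equilibrium of Foster and Viswanathan (1996) exists and converges to the continuous-time equilibrium of Back, Cao, and Willard (2000).

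These multi-insider results assume exchangeable signals, and so they leave open what causes the collapse in Holden and Subrahmanyam (1992). There are three natural candidates. The first is that every signal is held by more than one insider. The second is that information is non-exclusive in the sense of Postlewaite and Schmeidler (1986): no insider knows anything that the others do not jointly know. The third is that two insiders each know the value. For exchangeable Gaussian signals the three conditions coincide, but in general they differ.

We prove that the third condition is the decisive one. Our setting is that of Foster and Viswanathan (1996), with risk-neutral insiders who observe one Gaussian signal each, except that the covariance matrix is unrestricted. We have two results, both valid for every linear equilibrium. First, if at most one insider knows the value, then the insiders' total profit, and the price impact and pricing error at any time before the close, are bounded below independently of the number $N$ of trading times (Theorem \ref{thm_persist}). Second, if two insiders know the value, then the total profit is of order $N^{-1/2}$ and the pricing error decays geometrically, whatever signals the other insiders observe (Theorem \ref{thm_vanish}). In the first result the constants do not depend on how close the covariance matrix is to being singular. In the second they depend only on the number of insiders.

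Without symmetry there is no scalar recursion to analyze, and we do not solve for the equilibrium. Instead, we test it against a few explicit deviations. For the first result, the main deviation is a bluff that moves the market's estimate of the signals while leaving its estimate of the value almost unchanged. If partially informed insiders raced each other, this bluff would allow profitable manipulation. Restricting price impact by the absence of profitable round trips goes back to Huberman and Stanzl (2004), and our use of it is modeled on the classical fact that a passive linear system has no unstable zeros. For the second result, we show that, when trading is gradual, an insider who knows the value collects essentially half of the noise traders' losses in addition to the value of her initial information. For a monopolist, this can be read off the value functions in Kyle (1985) and Back (1992). We show that it survives arbitrary competition, and it cannot hold for two insiders at once.

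Among the papers that go beyond exchangeable signals, Lambert, Ostrovsky, and Panov (2018) solve the one-period model for general Gaussian information. Foster and Viswanathan (1994) study two insiders with nested information numerically and find that the common information is traded first. Colla and Mele (2010) study insiders who share signals with their neighbors in a symmetric network. Ostrovsky (2012) asks whether dynamic strategic trading eventually aggregates information, whereas we ask whether it does so immediately. Armilio, Campi, and \c{C}etin (2026) show in a mean-field model that trading costs can prevent the collapse; our model has no such costs.

We do not treat nonlinear or randomized strategies, or insiders with several signals. We also do not prove that a linear equilibrium exists for every covariance matrix. Existence is known in the settings of Holden and Subrahmanyam (1992) and Choi and Larsen (2026), and Example \ref{ex_copies} adds a family in which every signal is shared.

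\section{Foster and Viswanathan (1996) without symmetry}

A stock is traded at the times $\frac1N,\frac2N,...,1$, where $N\in\N$, and the interest rate is zero. The unit variances below only fix the units of orders, signals, and prices.

\emph{Noise traders:} Their orders $\Delta w_1,...,\Delta w_N$ are independent with law $\mathcal N(0,\frac1N)$.

\emph{Informed traders:} There are $M\ge2$ risk-neutral insiders, and insider $i$ observes $\ta_i$ before trading starts. The real random variables $\ta_1,...,\ta_M$ are jointly normal with zero means and unit variances, and they are independent of the noise orders. Their covariance matrix is otherwise arbitrary. The stock's value is
\begin{align}
\tv:=\sum_{i=1}^M\omega_i\ta_i,\qquad \V[\tv]=1,
\end{align}
for constants $\omega_i\in\R$. (A jointly normal dividend that is not spanned by the signals is replaced by its conditional mean given all the signals.) We set
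\begin{align}
\rho_i:=\E[\ta_i\tv],
\end{align}
and we call insider $i$ \emph{fully informed} if $|\rho_i|=1$ and \emph{partially informed} otherwise. Insider $i$'s order at trading time $n$ is $\Delta\theta_{i,n}$, and the aggregate order is $\Delta y_n:=\sum_i\Delta\theta_{i,n}+\Delta w_n$. Her orders are \emph{admissible} if each $\Delta\theta_{i,n}$ is a square-integrable function of $(\ta_i,\Delta y_1,...,\Delta y_{n-1})$. She maximizes
\begin{align}\label{obj}
\E\Big[\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}\Big].
\end{align}

\emph{Market makers:} They see only the aggregate orders, and they quote the prices $p_1,...,p_N$. We set $p_0:=0$.

\begin{definition}\label{def_eq}
A \emph{linear equilibrium} consists of affine rules giving $p_n$ in terms of $(\Delta y_1,...,\Delta y_n)$, and $\Delta\theta_{i,n}$ in terms of $(\ta_i,\Delta y_1,...,\Delta y_{n-1})$, such that:
\begin{itemize}
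\item[(i)] When all insiders follow their rules, $p_n=\E[\tv\,|\,\Delta y_1,...,\Delta y_n]$ for all $n$.
\item[(ii)] Given the pricing rule and the other insiders' rules, each insider's rule maximizes \eqref{obj} over all admissible orders.
\end{itemize}
\end{definition}

In a linear equilibrium, the \emph{price impact} $\lambda_n$ is the coefficient of $\Delta y_n$ in $p_n$. The \emph{pricing error} and the insiders' \emph{total profit} are
\begin{align}
G_n:=\E[(\tv-p_n)^2],\qquad \Pi:=\sum_{i=1}^M\E\Big[\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}\Big].
\end{align}
We always have $0<\Pi\le1$; see \eqref{profit} below. Our first result is the following.

\begin{theorem}\label{thm_persist}
Let $\kappa\ge1$ and $\bar\rho\in(0,1)$. Assume that $\sum_i|\omega_i|\le\kappa$ and that every partially informed insider has $|\rho_i|\le\bar\rho$. There is a constant $c>0$, depending only on $(M,\kappa,\bar\rho)$, such that the following holds for every $N$, every linear equilibrium, and $n=1,...,N$.
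\begin{enumerate}
\item If no insider is fully informed, then
$$
\Pi\ge c,\qquad \lambda_n\ge c,\qquad G_n\ge c\big(1-\tfrac nN\big).
$$
\item If exactly one insider is fully informed, then
$$
\Pi\ge c,\qquad \lambda_n\ge c\sqrt{1-\tfrac{n-1}N},\qquad G_n\ge c\big(1-\tfrac nN\big)^2.
$$
\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec_persist}. An insider with exclusive information can protect it by not trading. The theorem requires no such information, as the next example illustrates.

\begin{example}\label{ex_copies}
Let $\tv=(\tilde f_1+...+\tilde f_m)/\sqrt m$ for $m\ge2$ independent standard normal factors, and let each factor be the signal of $r\ge2$ insiders. Then $M=mr$ and $\rho_i=1/\sqrt m$.

A linear equilibrium exists for every $N$. Indeed, each pair $(\ta_i,\sum_j\ta_j)$ has the same law as it has for exchangeable signals with correlation $\frac{r-1}{M-1}\in(0,1)$. For such signals, and a value proportional to their sum, Theorem 2.3 in Choi and Larsen (2026) gives a linear equilibrium in which all insiders use the same rule. When the rules are the same, the market makers' problem and insider $i$'s problem involve the signals only through $(\ta_i,\sum_j\ta_j)$. The same rules therefore form an equilibrium here.

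Each insider has a competitor with exactly her information. Nevertheless, by Theorem \ref{thm_persist}, profits are bounded away from zero over all $N$ and all linear equilibria, symmetric or not.
\end{example}

\section{Holden and Subrahmanyam (1992) with additional insiders}

In Holden and Subrahmanyam (1992), all insiders are fully informed. Our second result says that two are enough, and that two nearly fully informed insiders make profits small.

\begin{theorem}\label{thm_vanish}\
\begin{enumerate}
\item There is a constant $C$, depending only on $M$, such that if at least two insiders are fully informed, then for every $N$ every linear equilibrium satisfies
$$
\frac1{C\sqrt N}\le\Pi\le\frac C{\sqrt N},\qquad G_n\le e^{-n/C},\quad n=0,...,N.
$$
\item For every $\epsilon>0$ there is $\epsilon'>0$, depending only on $(M,\epsilon)$, such that if two insiders have $|\rho_i|\ge1-\epsilon'$ and $N\ge1/\epsilon'$, then every linear equilibrium has $\Pi\le\epsilon$.
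\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec_vanish}. Together, the two theorems give the classification.

\begin{corollary}\label{cor_main}
Fix the law of $(\ta_1,...,\ta_M,\tv)$ and $t\in(0,1)$. For any sequence of linear equilibria with $N\to\infty$, the following are equivalent:
\begin{enumerate}
\item At least two insiders are fully informed.
\item Profits vanish: $\Pi\to0$.
\item The price at time $t$ becomes strong-form efficient: $G_{\lfloor tN\rfloor}\to0$.
\item The market at time $t$ becomes infinitely deep: $\lambda_{\lceil tN\rceil}\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If 1 holds, then 2--4 follow from Theorem \ref{thm_vanish}.1 and the bound $\lambda_n^2\le NG_{n-1}$, which is a consequence of \eqref{ell} below. If 1 fails, then Theorem \ref{thm_persist} excludes each of 2--4.
\end{proof}

\section{Equilibrium estimates}

In this section, we fix a linear equilibrium.

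\subsection{Kalman filtering}

Let $d\le M$ be the rank of the signals' covariance matrix. There are a standard normal vector $\ts$ in $\R^d$ and unit vectors $e_i$ and $v=\sum_i\omega_ie_i$ such that $\ta_i=e_i\cdot\ts$ and $\tv=v\cdot\ts$. After changing the signs of some signals, we have $\rho_i=e_i\cdot v\ge0$. Insider $i$ is then fully informed exactly when $e_i=v$. We write $|\cdot|$ for the Euclidean norm and for the operator norm.

We rescale orders so that the noise has unit variance in each round:
$$
x_{i,n}:=\sqrt N\Delta\theta_{i,n},\qquad u_n:=\sqrt N\Delta w_n,\qquad \ell_n:=\lambda_n/\sqrt N.
$$
Let $b_{i,n}$ be the coefficient of $\ta_i$ in the rule for $x_{i,n}$, and set
$$
\beta_{i,n}:=b_{i,n}e_i,\qquad \beta_n:=\sum_i\beta_{i,n},\qquad \beta_{-i,n}:=\beta_n-\beta_{i,n}.
$$
The equilibrium order flow generates the filtration $\sF_n:=\sigma(\beta_m\cdot\ts+u_m:m\le n)$. The conditional covariance of $\ts$, the innovation variance, and the Kalman gain are
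$$
\Sigma_n:=\Big(I+\sum_{m\le n}\beta_m\beta_m^\top\Big)^{-1},\qquad V_n:=1+\beta_n\cdot\Sigma_{n-1}\beta_n,\qquad k_n:=\Sigma_n\beta_n.
$$
They satisfy the usual relations
\begin{gather}
\Sigma_{n-1}-\Sigma_n=k_n\beta_n^\top\Sigma_{n-1}=V_nk_nk_n^\top,\qquad \Sigma_{n-1}\preceq V_n\Sigma_n,\qquad \det\Sigma_{n-1}=V_n\det\Sigma_n,\label{kalman}\\
G_n=v\cdot\Sigma_nv>0,\qquad \ell_n=v\cdot k_n,\qquad G_{n-1}-G_n=V_n\ell_n^2\ge\ell_n^2.\label{ell}
\end{gather}
In particular, $\sum_nV_n|k_n|^2\le\tr\Sigma_0\le M$ and $\sum_n\ell_n^2\le1$. We also define
$$
U_{i,n}:=e_i\cdot\Sigma_ne_i\in(0,1],\qquad \gamma_{i,n}:=e_i\cdot\Sigma_nv.
$$
Because $G_n=\sum_i\omega_i\gamma_{i,n}$, the condition $\sum_i|\omega_i|\le\kappa$ implies
\begin{align}\label{someone}
\max_i|\gamma_{i,n}|\ge G_n/\kappa.
\end{align}

Fix an insider $i$. From the aggregate order she can subtract her own order and every term that depends on past aggregate orders. By induction, her information before round $n$ is therefore $\sigma(\ta_i)\vee\sF_{n-1}$, whichever admissible orders she uses. Because all other rules are affine, rescaled orders $x=(x_1,...,x_N)$ produce the prices $p^0+Kx$. Here $p^0$ is the price vector when she does not trade, and $K=K^{(i)}$ is a deterministic lower triangular matrix with $K_{nn}=\ell_n$. Her objective is thus a quadratic functional on a linear space. Its second-order and first-order conditions give
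\begin{gather}
x\cdot Kx\ge0,\quad x\in\R^N,\label{SOC}\\
\E\Big[\tv-p_n-\sum_{m\ge n}K_{mn}x_{i,m}\,\Big|\,\sigma(\ta_i)\vee\sF_{n-1}\Big]=0,\quad n=1,...,N.\label{FOC}
\end{gather}

\begin{lemma}\label{lem_form}
We have $\ell_n>0$ for all $n$. With $\hs_n:=\sum_{m\le n}k_m\sqrt N\Delta y_m$, the equilibrium rules are
\begin{align}\label{rules}
p_n=v\cdot\hs_n,\qquad x_{i,n}=\beta_{i,n}\cdot(\ts-\hs_{n-1}),
\end{align}
and $\hs_n=\E[\ts|\sF_n]$ when all insiders follow them.
\end{lemma}

\begin{proof}
By \eqref{SOC}, $\ell_n\ge0$. If $\ell_n=0$, then for every $i$ the $n$th column of the positive semidefinite matrix $K+K^\top$ vanishes. By \eqref{FOC}, $\tv-p_n$ is then uncorrelated with every $\ta_i$, and hence with $\tv$. This contradicts $G_n>0$.

Conditioning \eqref{FOC} on $\sF_{n-1}$ gives $\sum_{m\ge n}K_{mn}\E[x_{i,m}|\sF_{n-1}]=0$. Because $K_{nn}>0$, backward induction gives $\E[x_{i,n}|\sF_{n-1}]=0$. Therefore, $\sqrt N\Delta y_n$ is the Kalman innovation, $\hs_n=\E[\ts|\sF_n]$, and \eqref{rules} holds almost surely. The order flow has a nondegenerate normal law, so these almost sure identities determine the affine rules.
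\end{proof}

By \eqref{rules}, $\E[x_{i,m}(\tv-p_m)]=b_{i,m}\gamma_{i,m}$, and these terms sum over $i$ to $\ell_m$. The rescaled profits after round $n$ therefore satisfy
\begin{align}\label{profit}
\pi_{i,n}:=\sum_{m>n}b_{i,m}\gamma_{i,m},\qquad \pi_n:=\sum_i\pi_{i,n}=\sum_{m>n}\ell_m\le\sqrt{NG_n},\qquad \Pi=\frac{\pi_0}{\sqrt N},
\end{align}
where the inequality follows from \eqref{ell} and the Cauchy--Schwarz inequality.

\subsection{A deterministic control problem}

Suppose that insider $i$ submits orders $x_m$ while the others follow \eqref{rules}. Apart from the noise term $-k_mu_m$, the gap $\ts-\hs_m$ then obeys
\begin{align}\label{gap}
g_m=g_{m-1}-k_m\big(x_m+\beta_{-i,m}\cdot g_{m-1}\big).
\end{align}
For $g\in\R^d$, we start \eqref{gap} at $g_n=g$ and define
$$
J_{i,n}(g):=\sup_{x_{n+1},...,x_N\in\R}\ \sum_{m>n}x_m\,(v\cdot g_m)\in[0,\infty].
$$
Along any path of \eqref{gap}, we have
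\begin{align}\label{DP}
J_{i,n}(g_n)\ge\sum_{n<r\le m}x_r\,(v\cdot g_r)+J_{i,m}(g_m),\quad n\le m.
\end{align}

\begin{lemma}\label{lem_J}
For each insider $i$, the following holds.
\begin{enumerate}
\item The function $\sqrt{J_{i,n}}$ is a seminorm with values in $[0,\infty]$. In particular, $J_{i,n}(0)=0$.
\item For $n\le m$ and $g\in\R^d$,
\begin{align}\label{freeze}
0\le J_{i,m}(g)\le J_{i,n}(g)+(v\cdot g)\sum_{n<r\le m}\beta_{-i,r}\cdot g.
\end{align}
\item Let $Q_{i,n}:=J_{i,n}(\Sigma_ne_i)$ and $R_{i,m}:=Q_{i,m}\big(\frac1{U_{i,m}}-\frac1{U_{i,m-1}}\big)\ge0$. Then
\begin{align}\label{decomp}
Q_{i,n}=\sum_{m>n}b_{i,m}U_{i,m-1}\gamma_{i,m},\qquad \pi_{i,n}=\frac{Q_{i,n}}{U_{i,n}}+\sum_{m>n}R_{i,m}.
\end{align}
Consequently, $0\le Q_{i,n}\le U_{i,n}\pi_{i,n}$ and $0\le\pi_{i,n}\le\pi_n\le\pi_0$.
\item For $n\ge1$,
\begin{align}\label{oneround}
b_{i,n}^2U_{i,n-1}\le\frac{4\pi_{n-1}}{\ell_n},\qquad \gamma_{i,n-1}^2\le16M\ell_n\pi_{n-1}U_{i,n-1}.
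\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $v\cdot g_m=(Tg)_m-\sum_{n<r\le m}K_{mr}x_r$ for a linear map $T$. The payoff is thus $x\cdot Tg-x\cdot Kx$, where $x$ is supported on the rounds after $n$, and it is concave by \eqref{SOC}. Optimizing over the scale of $x$ gives $2\sqrt{J_{i,n}(g)}=\sup\{x\cdot Tg:x\cdot Kx\le1\}$, which is a seminorm.

\medskip\noindent
2. The orders $x_r=-\beta_{-i,r}\cdot g$ absorb the other insiders' orders and hold the gap at $g$. Now apply \eqref{DP}.

\medskip\noindent
3. By \eqref{kalman}, the orders $x_m=b_{i,m}U_{i,m-1}$ produce the path $g_m=\Sigma_me_i$. Multiplying \eqref{FOC} by $\ta_i$ and taking expectations gives $\gamma_{i,m}=\sum_{r\ge m}K_{rm}x_r$. This is the first-order condition of the concave problem in part 1, so these orders are optimal. This proves the formula for $Q_{i,n}$. It follows that $b_{i,m}\gamma_{i,m}=(Q_{i,m-1}-Q_{i,m})/U_{i,m-1}$, and summation by parts gives the formula for $\pi_{i,n}$.

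\medskip\noindent
4. Trading optimally in round $n$, and not at all afterwards, shows that
\begin{align}\label{oneshot}
4\ell_nJ_{i,n-1}(g)\ge\big(v\cdot g-\ell_n\beta_{-i,n}\cdot g\big)^2,\quad g\in\R^d.
\end{align}
For $g=\Sigma_{n-1}e_i$, this inequality, \eqref{kalman}, and part 3 give
\begin{align}\label{oneshot2}
\big|\gamma_{i,n-1}-\ell_n\beta_{-i,n}\cdot\Sigma_{n-1}e_i\big|=\big|\gamma_{i,n}+\ell_nb_{i,n}U_{i,n-1}\big|\le2\sqrt{\ell_n\pi_{i,n-1}U_{i,n-1}}.
\end{align}
Set $W:=\sum_jb_{j,n}^2U_{j,n-1}$. We multiply \eqref{oneshot2} by $|b_{i,n}|$ and sum over $i$ to get $\ell_n(1+W)\le2\sqrt{\ell_n\pi_{n-1}W}$. Hence $\ell_nW\le4\pi_{n-1}$, which gives the first bound. The second follows from \eqref{oneshot2} and $|\beta_{-i,n}\cdot\Sigma_{n-1}e_i|\le\sqrt{MWU_{i,n-1}}$.
\end{proof}

\subsection{The cost of bluffing}

We have no control over the signs of the coefficients $b_{i,n}$, and so we work with partial sums. Define
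\begin{align}
B_n:=\pi_0+\max_{0\le m\le n}\Big|\sum_{r\le m}\beta_r\Big|.
\end{align}
For a finite sequence $F=(F_r)$ of numbers, vectors, or matrices, let $\|F\|:=\max_r|F_r|+\sum_r|F_{r+1}-F_r|$. This norm is submultiplicative, and summation by parts gives
\begin{align}\label{abel}
\Big|\sum_{n<r\le n'}F_r\xi_r\Big|\le\|F\|\max_{n<m\le n'}\Big|\sum_{n<r\le m}\xi_r\Big|.
\end{align}
From \eqref{kalman}, \eqref{ell}, and the Cauchy--Schwarz inequality, we get
\begin{align}\label{BV}
\|(\Sigma_r)_{r\ge0}\|\le1+M,\qquad \|(\Sigma_rv)_{r\ge n}\|\le(1+\sqrt M)\sqrt{G_n}.
\end{align}

In the next proof, an insider makes the order flow look as if $\ts$ had been shifted by $-z$.

\begin{lemma}\label{lem_bluff}
For $z\in\R^d$, define
$$
\psi_m:=\big((M-1)I+\Sigma_{m-1}\big)\beta_m,\qquad \sC_n(z):=\sum_{m\le n}(\psi_m\cdot z)\,\big(v\cdot(I-\Sigma_m)z\big).
$$
\begin{enumerate}
\item There is $C=C(M)$ such that
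\begin{align}\label{bluff}
0\le\sum_iJ_{i,n}\big((I-\Sigma_n)z\big)\le\sC_n(z)\le CB_n|z|^2.
\end{align}
\item If $\sum_i|\omega_i|\le\kappa$, there is $C=C(M,\kappa)$ such that $1/\ell_n\le CB_n$ for $n=1,...,N$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{kalman}, insider $i$ produces the path $g_m=(I-\Sigma_m)z$ with the orders
$$
x_m=-\beta_m\cdot\Sigma_{m-1}z-\beta_{-i,m}\cdot(I-\Sigma_{m-1})z.
$$
These orders sum over $i$ to $-\psi_m\cdot z$. Because $g_0=0$ and $J_{i,0}(0)=0$, summing \eqref{DP} over $i$ gives the middle inequality. The last inequality follows from \eqref{abel} and \eqref{BV}.

\medskip\noindent
2. If $G_{n-1}\ge\frac12$, then \eqref{someone} and \eqref{oneround} give $1/\ell_n\le64M\kappa^2\pi_0$. Otherwise, $g:=(I-\Sigma_{n-1})v$ satisfies $|g|\le1$ and $v\cdot g\in[\frac12,1]$. We expand the square in \eqref{oneshot}, drop the term $(\ell_n\beta_{-i,n}\cdot g)^2$, and sum over $i$. This gives
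$$
\frac M4\le4\ell_n\sum_iJ_{i,n-1}(g)+2(M-1)\ell_n|\beta_n|\le C\ell_nB_n,
$$
by part 1 and $|\beta_n|\le2B_n$.
\end{proof}

\subsection{The early rounds}

The next lemma bounds $B_n$ for as long as some insider's signal remains informative about the value. Both theorems rely on it.

\begin{lemma}\label{lem_early}
Let $\delta\in(0,1]$ and $\tau\in\{1,...,N\}$ be such that $\max_i|\gamma_{i,n}|\ge\delta$ for all $n<\tau$. There is $C=C(M,\delta)$ such that:
\begin{enumerate}
\item $\tau\le C\pi_0^2$, and for $1\le n\le\tau$ and all $i$, we have $1/\ell_n\le C\pi_0$ and $|b_{i,n}|\sqrt{U_{i,n-1}}\le C\pi_0$.
\item $B_\tau\le C\pi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The bounds on $1/\ell_n$ and $b_{i,n}$ follow from \eqref{oneround}. The bound on $\tau$ then follows from $\sum_{n\le\tau}\ell_n\le\pi_0$.

\medskip\noindent
2. Let $\eta>0$ be a constant to be chosen. The constants $C$ below do not depend on $\eta$. We split $(0,\tau]$ into consecutive blocks $(n,n']$, where $n'$ is the first round with $\tr(\Sigma_n-\Sigma_{n'})>\eta$, or $\tau$ if there is no such round before $\tau$. There are at most $1+M/\eta$ blocks.

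Fix a block and an insider $i$ with $|\gamma_{i,n}|\ge\delta$. For $m\in(n,n']$, we set
$$
\Theta(m):=\sum_{n<r\le m}\beta_r,\qquad \Theta_i(m):=\sum_{n<r\le m}\beta_{i,r},\qquad X:=\max_{n<m\le n'}\big(|\Theta(m)|+|\Theta_i(m)|\big).
$$

{\bf Step 1/2:} We claim that
\begin{align}\label{early1}
|\Sigma_n\Theta(m)|+|\Theta_i(m)|\le C(\pi_0+\eta X).
\end{align}
Let $r^*:=\min\{r,n'-1\}$. On the block, $\|(\Sigma_n-\Sigma_{r^*})_r\|\le2\eta$. By \eqref{abel}, the vectors $\Sigma_n\Theta(m)$ and $\Sigma_n\Theta_i(m)$ are within $2\eta X$ of
$$
\sum_{n<r\le m}\Sigma_{r^*}\beta_r\qquad\text{and}\qquad\sum_{n<r\le m}\Sigma_{r^*}\beta_{i,r},
$$
respectively. In both sums, a term with $r=n'$ has norm at most $\sum_j|b_{j,n'}|\sqrt{U_{j,n'-1}}\le C\pi_0$. The other terms of the first sum are the gains $k_r$, and $\sum_{r\le\tau}|k_r|\le\sqrt{M\tau}\le C\pi_0$. The other terms of the second sum have inner product $b_{i,r}\gamma_{i,r}=\pi_{i,r-1}-\pi_{i,r}$ with $v$, and these add up to at most $\pi_0$ in absolute value. Therefore,
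$$
|\Sigma_n\Theta(m)|+|v\cdot\Sigma_n\Theta_i(m)|\le C(\pi_0+\eta X).
$$
Because $\Theta_i(m)$ is a multiple of $e_i$, we have $|v\cdot\Sigma_n\Theta_i(m)|\ge\delta|\Theta_i(m)|$, and \eqref{early1} follows.

\medskip
{\bf Step 2/2:} Choose a unit vector $z$ with $z\cdot\Theta(m)=|\Theta(m)|$, and set
$$
g:=\operatorname{sgn}(\gamma_{i,n})\Sigma_ne_i-\tfrac\delta2(I-\Sigma_n)z.
$$
Then $|g|\le2$ and $v\cdot g\ge\frac\delta2$. Lemma \ref{lem_J} and \eqref{bluff} give $J_{i,n}(g)\le CB_n$. Hence, by \eqref{freeze},
$$
-CB_n\le\big(\Theta(m)-\Theta_i(m)\big)\cdot g\le-\tfrac\delta2|\Theta(m)|+2|\Sigma_n\Theta(m)|+2|\Theta_i(m)|.
$$
Together with \eqref{early1}, this gives $X\le C_1(B_n+\eta X)$ for some $C_1=C_1(M,\delta)$. We choose $\eta:=1/(2C_1)$ and obtain $B_{n'}\le B_n+X\le(1+2C_1)B_n$. Since $B_0=\pi_0$ and the number of blocks is bounded, part 2 follows.
\end{proof}

\section{Persistence proofs}\label{sec_persist}

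In this section, we assume the setting of Theorem \ref{thm_persist}. If there is a fully informed insider, she is insider 1. Let $\beta_r^P$ be the sum of $\beta_{i,r}$ over the partially informed insiders, and define
\begin{align}
D_n:=\pi_0+\max_{0\le m\le n}\Big|\sum_{r\le m}\beta^P_r\Big|.
\end{align}

\subsection{The late rounds}

The next lemma says that partially informed insiders cannot take part in a race.

\begin{lemma}\label{lem_late}
For every $\epsilon>0$, there is $C_\epsilon$, depending only on $(M,\kappa,\bar\rho,\epsilon)$, such that
$$
D_n\le\epsilon B_n+C_\epsilon\pi_0,\quad n=0,...,N.
$$
\end{lemma}

\begin{proof}
Let $0<\delta\le\frac14(1-\bar\rho^2)$. In this proof, $C$ depends only on $(M,\kappa,\bar\rho)$, whereas $C_\delta$ may also depend on $\delta$. Let $\tau$ be the first round with $G_\tau\le\delta^2$, and let $\tau:=N$ if there is none.

\medskip
{\bf Step 1/3:} By \eqref{someone}, Lemma \ref{lem_early} applies with $\delta^2/\kappa$ in place of $\delta$, and so $B_\tau\le C_\delta\pi_0$. We also have $D_\tau\le C_\delta\pi_0$. This is immediate if nobody is fully informed. Otherwise, $b_{1,r}=(\pi_{1,r-1}-\pi_{1,r})/G_r$, where $1/G_r$ is increasing and at most $\delta^{-2}$ for $r<\tau$. By \eqref{abel}, the partial sums of $b_{1,r}$ over $r<\tau$ are bounded by $C_\delta\pi_0$. Lemma \ref{lem_early}.1 bounds $|b_{1,\tau}|$ in the same way.

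It remains to consider $n>\tau$, in which case $G_\tau\le\delta^2$. We set
$$
a:=B_\tau+\delta B_n\le2B_n,\qquad \sE:=\sqrt{aB_n},
$$
so that $a\le2\sE$. For $m\in(\tau,n]$, let $\Theta(m)$, $\Theta_i(m)$, and $\Psi(m)$ be the sums of $\beta_r$, $\beta_{i,r}$, and $\psi_r$ over $r\in(\tau,m]$. By \eqref{abel} and \eqref{BV}, $|\Theta(m)|+|\Psi(m)|\le CB_n$.

\medskip
{\bf Step 2/3:} Let $P:=I-vv^\top$. We show that the aggregate $\Theta(m)$ is almost parallel to $v$:
\begin{align}\label{late1}
|P\Theta(m)|\le C\sE,\quad m\in(\tau,n].
\end{align}
By \eqref{bluff}, for every $z\in\R^d$,
$$
0\le\sC_m(z)=\sC_\tau(z)+\big(\Psi(m)\cdot z\big)(v\cdot z)-\sum_{\tau<r\le m}(\psi_r\cdot z)(\Sigma_rv\cdot z).
$$
We bound the first term on the right by \eqref{bluff}, and the last by \eqref{abel} and \eqref{BV}. This gives
$$
\big(\Psi(m)\cdot z\big)(v\cdot z)\ge-Ca|z|^2.
$$
For a unit vector $f\perp v$, the choice $z=v-\sqrt{B_n/a}\,f$ yields $\Psi(m)\cdot f\le C\sE$. Hence, $|P\Psi(m)|\le C\sE$ for all $m\in(\tau,n]$.

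To pass from $\psi_r$ to $\beta_r$, let $A_r:=((M-1)I+\Sigma_{r-1})^{-1}$. Because $M\ge2$, we have $|A_r|\le1$ and $|A_{r+1}-A_r|\le|\Sigma_r-\Sigma_{r-1}|$, and so $\|A\|\le1+M$. The identity $(M-1)A_rv=v-A_r\Sigma_{r-1}v$ gives
$$
P\beta_r=PA_r\psi_r=PA_r(P\psi_r)-\frac1{M-1}PA_r\Sigma_{r-1}v\,(v\cdot\psi_r).
$$
Applying \eqref{abel} and \eqref{BV} to the two terms, we get $|P\Theta(m)|\le C(\sE+\delta B_n)$. This proves \eqref{late1}.

\medskip
{\bf Step 3/3:} We now separate the insiders. We fix $m\in(\tau,n]$, drop it from the notation, and write $\Theta_{-i}:=\Theta-\Theta_i$. Define
$$
h:=\frac{(I-\Sigma_\tau)v}{1-G_\tau}=v-\frac{P\Sigma_\tau v}{1-G_\tau},\qquad f_i:=e_i-\rho_ih.
$$
Then $v\cdot h=1$, $|h-v|\le2\delta$, $v\cdot f_i=0$, and $|f_i|\le3$. Because $e_i=\Sigma_\tau e_i+(I-\Sigma_\tau)e_i$, Lemma \ref{lem_J} and \eqref{bluff} show that $J_{i,\tau}(h)$ and $J_{i,\tau}(f_i)$ are at most $CB_\tau$. Thus, \eqref{freeze} with $g=h+tf_i$ gives
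\begin{align}\label{late2}
\Theta_{-i}\cdot h+t\,\Theta_{-i}\cdot f_i\ge-CB_\tau(1+t^2),\quad t\in\R,\quad i=1,...,M.
\end{align}
Taking $t=0$ bounds each $\Theta_{-j}\cdot h$ from below. Because $\sum_j\Theta_{-j}=(M-1)\Theta$, it follows that $\Theta_{-i}\cdot h\le CB_n$. We then take $t=\pm\sqrt{B_n/B_\tau}$ in \eqref{late2} to get $|\Theta_{-i}\cdot f_i|\le C\sE$. Since $f_i\perp v$, \eqref{late1} gives $|\Theta\cdot f_i|\le C\sE$. Therefore, $|\Theta_i\cdot f_i|\le C\sE$.

The vector $\Theta_i$ is a multiple of $e_i$, and if $i$ is partially informed, then
$$
e_i\cdot f_i\ge1-\bar\rho^2-2\delta\ge\tfrac12(1-\bar\rho^2).
$$
Hence, $|\Theta_i|\le C\sE$ for every partially informed insider. Combining this with Step 1 and $\sE\le2\sqrt\delta B_n+B_\tau/\sqrt\delta$ gives
$$
D_n\le D_\tau+C\sE\le C\sqrt\delta B_n+C_\delta\pi_0.
$$
We conclude by choosing $\delta$ so small that $C\sqrt\delta\le\epsilon$.
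\end{proof}

\subsection{One fully informed insider}

\begin{lemma}\label{lem_one}
Assume that insider 1 is the only fully informed insider, and set $Z:=\max_{1\le n\le N}G_{n-1}^{1/4}D_n$. Then $B_n\le85\,ZG_{n-1}^{-1/4}$ for $n=1,...,N$.
\end{lemma}

\begin{proof}
We have $e_1=v$, $U_{1,n}=\gamma_{1,n}=G_n$, and $\beta_{-1,n}=\beta_n^P$. Furthermore, $D_n\le ZG_n^{-1/4}$ for $0\le n\le N$. Because $J_{1,0}(v)=Q_{1,0}\le\pi_0$, \eqref{freeze} gives $J_{1,n}(v)\le D_n$. Define
$$
H_n:=\sum_{m>n}b_{1,m}G_{m-1},\qquad Y:=\max_{0\le n\le N}G_n^{-3/4}|H_n|.
$$
For $t\in\R$, the orders $x_m=b_{1,m}G_{m-1}-t\beta_m^P\cdot v$ produce the path $g_m=\Sigma_mv+tv$. By Lemma \ref{lem_J}.1,
$$
\sum_{m>n}\big(b_{1,m}G_{m-1}-t\beta_m^P\cdot v\big)(G_m+t)\le J_{1,n}(\Sigma_nv+tv)\le\big(\sqrt{Q_{1,n}}+|t|\sqrt{D_n}\big)^2.
$$
By \eqref{decomp}, equality holds at $t=0$. Comparing the terms of first order in $t$ gives
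\begin{align}\label{position}
|H_n|\le\Big|\sum_{m>n}G_m\beta_m^P\cdot v\Big|+2\sqrt{Q_{1,n}D_n}.
\end{align}
With $G_{N+1}:=0$, summation by parts gives
\begin{align*}
\Big|\sum_{m>n}G_m\beta_m^P\cdot v\Big|&\le2\sum_{m>n}(G_m-G_{m+1})D_m\le2Z\int_0^{G_n}x^{-1/4}dx\le3ZG_n^{3/4},\\
Q_{1,n}&=\sum_{m>n}(H_{m-1}-H_m)G_m\le2YG_n^{7/4}.
\end{align*}
Inserting these bounds into \eqref{position} yields $Y\le3Z+\sqrt{8YZ}\le7Z+\frac12Y$, and so $Y\le14Z$. Finally, since $G_0=1$,
$$
\sum_{m\le n}b_{1,m}=H_0-\frac{H_n}{G_{n-1}}+\sum_{m=1}^{n-1}H_m\Big(\frac1{G_m}-\frac1{G_{m-1}}\Big).
$$
In absolute value, the first two terms are each at most $YG_{n-1}^{-1/4}$, and the last sum is at most $Y\int_{G_{n-1}}^1x^{-5/4}dx\le4YG_{n-1}^{-1/4}$. Therefore, $B_n\le D_n+6YG_{n-1}^{-1/4}\le85ZG_{n-1}^{-1/4}$.
\end{proof}

\subsection{Remaining proof of Theorem \ref{thm_persist}}

\begin{proof}[Proof of Theorem \ref{thm_persist}]
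All constants depend only on $(M,\kappa,\bar\rho)$. From \eqref{ell} and \eqref{profit}, we have
\begin{align}\label{units}
\pi_0\le\sqrt N,\qquad \Pi=\frac1N\sum_{n=1}^N\lambda_n,\qquad G_{n-1}-G_n\ge\frac{\lambda_n^2}N.
\end{align}

\noindent
1. If nobody is fully informed, then $D_N=B_N$. Lemma \ref{lem_late} with $\epsilon=\frac12$ gives $B_N\le C\sqrt N$. By Lemma \ref{lem_bluff}.2, $\lambda_n=\sqrt N\ell_n$ is bounded below by a positive constant. The other two bounds follow from \eqref{units}.

\medskip\noindent
2. Lemma \ref{lem_late} with $\epsilon=\frac1{170}$ and Lemma \ref{lem_one} give $Z\le\frac12Z+C\pi_0$. Therefore, $B_n\le C\sqrt NG_{n-1}^{-1/4}$, and Lemma \ref{lem_bluff}.2 gives $\lambda_n\ge c_1G_{n-1}^{1/4}$ for some $c_1>0$. By \eqref{units},
$$
\sqrt{G_{n-1}}-\sqrt{G_n}\ge\frac{G_{n-1}-G_n}{2\sqrt{G_{n-1}}}\ge\frac{c_1^2}{2N}.
$$
Summing over the rounds after $n$ gives $\sqrt{G_n}\ge\frac12c_1^2(1-\frac nN)$ for $0\le n\le N$. We insert this into $\lambda_n\ge c_1G_{n-1}^{1/4}$ to get the bound on $\lambda_n$, and we average over $n$ to get the bound on $\Pi$.
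\end{proof}

\section{Efficiency proofs}\label{sec_vanish}

In this section, $M$ is fixed and we assume no bound on the weights $\omega_i$. Given $\delta\in(0,1)$, we let $\tau\ge1$ be the first round with $G_\tau\le\delta$, and we let $\tau:=N$ if there is none.

\subsection{A fully informed insider's share of the profit}

In the decomposition \eqref{decomp} of $\pi_{i,n}$, the first term is the value of the insider's current information. The terms $R_{i,m}$ are the gains from mispricing that arises later. The next lemma bounds these gains from below.

\begin{lemma}\label{lem_half}
Fix $\delta\in(0,1)$ and an insider $i$. Consider a sequence of linear equilibria, in which $N$ and the law of $(\ta_1,...,\ta_M,\tv)$ may vary, such that $\pi_0\to\infty$ and $\rho_i\to1$. Then, uniformly in $0\le n_0<\tau$,
\begin{align}\label{half}
\sum_{n_0<m<\tau}R_{i,m}\ge\tfrac12(\pi_{n_0}-\pi_\tau)-o(\pi_0).
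\end{align}
\end{lemma}

\begin{proof}
We drop the index $i$ from $e_i$, $b_{i,m}$, $U_{i,m}$, $\gamma_{i,m}$, $Q_{i,m}$, and $R_{i,m}$. Set
$$
\varepsilon:=\max\{|e-v|,1/\pi_0\}\to0,
$$
and fix an integer $L\ge2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the sequence. They may depend on $(M,\delta,L)$, but they are uniform over the rounds. We call a set of rounds \emph{negligible} if it has $o(\pi_0^2)$ elements. Because $\sum_m\ell_m^2\le1$, the sum of $\ell_m$ over a negligible set is $o(\pi_0)$.

\medskip
{\bf Step 1/3:} We show that little is learned in most rounds. For $m<\tau$, we have $G_m>\delta$, $|\gamma_m-G_m|\le\varepsilon$, and $|U_m-G_m|\le2\varepsilon$. Far enough along the sequence, Lemma \ref{lem_early} applies with $\delta/2$ and gives
\begin{align}\label{apriori}
\tau=O(\pi_0^2),\qquad \frac1{\ell_m}+|b_m|+|\beta_m|=O(\pi_0),\quad 1\le m\le\tau.
\end{align}
Hence, $\sum_{m\le\tau}\log V_m=\log\det\Sigma_\tau^{-1}=O(\log\pi_0)$. We call a round $m$ \emph{quiet} if
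$$
1\le m<\tau,\qquad V_m\le1+\varepsilon,\qquad |k_m|\le\varepsilon^{-1/4}/\pi_0.
$$
At most $1+O(\varepsilon^{-1}\log\pi_0)+M\sqrt\varepsilon\,\pi_0^2$ rounds in $[1,\tau]$ are not quiet. Since $\varepsilon^{-1}\le\pi_0$, they form a negligible set.

We call the window $\{n,...,n+L\}$ quiet if all its rounds are quiet. Outside a negligible set, every $n\in[1,\tau]$ starts a quiet window. In a quiet window, \eqref{kalman} gives $\Sigma_{n-1}\preceq(1+\varepsilon)^{L+1}\Sigma_{n+L}$. Therefore, for $m,r\in(n,n+L]$, we have $\beta_m\cdot\Sigma_n\beta_m=O(\varepsilon)$, and the Cauchy--Schwarz inequality gives
\begin{align}\label{quiet1}
\beta_m\cdot k_r=O(\varepsilon),\qquad \beta_m\cdot\Sigma_ne=O(\sqrt\varepsilon).
\end{align}
We also have
\begin{align}\label{quiet2}
U_m=\gamma_n\big(1+O(\varepsilon)\big),\qquad \gamma_m=\gamma_n\big(1+O(\varepsilon)\big),\quad n-1\le m\le n+L.
\end{align}

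\medskip
{\bf Step 2/3:} We show that the price impact varies slowly:
\begin{align}\label{TV}
\sum_{1<r<\tau}|\ell_r-\ell_{r-1}|=o(\pi_0).
\end{align}
In a quiet window, set $q_{n+1}:=1$, $q_{n+L+1}:=0$, and
$$
q_r:=1+L^{-1/2}\,\mathbf 1_{\{\ell_r<\ell_{r-1}\}},\quad n+2\le r\le n+L.
$$
Any insider $j$ can produce the path $g_m=-\sum_{n<r\le m}k_r(q_r-q_{r+1})$ from $g_n=0$ with the orders $x_m=q_m-q_{m+1}-\beta_{-j,m}\cdot g_{m-1}$. Her payoff over the window is at most $J_{j,n}(0)=0$. Averaging over $j$ replaces $\beta_{-j,m}$ by $\frac{M-1}M\beta_m$, and $\beta_m\cdot g_{m-1}=O(\varepsilon)$ by \eqref{quiet1}. With $\Lambda_n:=\sum_{r=n+1}^{n+L}\ell_r$, we obtain
\begin{align*}
-O(\varepsilon)\Lambda_n&\le2\sum_{r=n+1}^{n+L}\ell_r(q_r-q_{r+1})q_r\\
&=\sum_{r=n+1}^{n+L}\ell_r(q_r-q_{r+1})^2+\ell_{n+1}+\sum_{r=n+2}^{n+L}(\ell_r-\ell_{r-1})q_r^2\\
&\le\frac{\Lambda_n}L+5\ell_{n+L}-\frac2{\sqrt L}\sum_{r=n+2}^{n+L}(\ell_{r-1}-\ell_r)^+.
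\end{align*}
We sum this over all quiet windows, using $\sum_n\Lambda_n\le L\pi_0$. Outside a negligible set, each $r\in(1,\tau)$ occurs in the last sum for $L-1$ quiet windows. The exceptional $r$ contribute $o(\pi_0)$, because $(\ell_{r-1}-\ell_r)^+\le\ell_{r-1}$. Hence,
$$
\sum_{1<r<\tau}(\ell_{r-1}-\ell_r)^+\le\frac{3\sqrt L}{L-1}\pi_0+o(\pi_0).
$$
The left-hand side does not depend on $L$, and so it is $o(\pi_0)$. Because $0<\ell_r\le1$, the total increase of $\ell_r$ exceeds its total decrease by at most one. This proves \eqref{TV}.

Choose $\zeta\to0$, $\zeta>0$, such that the sum in \eqref{TV} is at most $\zeta^2\pi_0$. Then at most $\zeta\pi_0^2$ rounds $r\in(1,\tau)$ have $|\ell_r-\ell_{r-1}|>\zeta/\pi_0$. We call a quiet window \emph{good} if it contains no such round. Outside a negligible set, every $n\in[1,\tau]$ starts a good window. By \eqref{apriori}, in a good window,
\begin{align}\label{flat}
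\ell_m=(1+o(1))\ell_n,\quad n\le m\le n+L.
\end{align}

\medskip
{\bf Step 3/3:} In a good window, we let insider $i$ trade away a given mispricing at a constant rate. For $n\le m\le n+L$, set
$$
\phi_m:=\sum_{m<r\le n+L}\ell_r,\qquad g_m:=\frac{\phi_n}{\gamma_n}\Sigma_ne-\sum_{n<r\le m}k_r,\qquad \alpha_m:=\frac{Q_m}{\gamma_n^2}.
$$
Then $v\cdot g_m=\phi_m$, $|g_m|=O(\varepsilon^{-1/4}/\pi_0)$, $0\le\alpha_m=O(\pi_0)$, and $J_{i,n}(g_n)=\alpha_n\phi_n^2$. By \eqref{decomp} and \eqref{quiet2},
$$
b_m=\frac{Q_{m-1}-Q_m}{U_{m-1}\gamma_m}=\alpha_{m-1}-\alpha_m+O(\varepsilon\pi_0),\quad n<m\le n+L.
$$
The orders that produce the path $g_m$ are
$$
x_m=1-\beta_m\cdot g_{m-1}+b_m\,e\cdot g_{m-1}=1+(\alpha_{m-1}-\alpha_m)\phi_{m-1}+o(1),
$$
where we have used \eqref{apriori}, \eqref{quiet1}, and $|e-v|\le\varepsilon$. By \eqref{DP}, $\alpha_n\phi_n^2\ge\sum_mx_m\phi_m$. Collecting the terms that contain each $\alpha_m$, we get
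\begin{align}\label{unwind}
\alpha_n\phi_n\ell_{n+1}+\sum_{m=n+1}^{n+L-1}\alpha_m\phi_m(\ell_m+\ell_{m+1})\ge(1-o(1))\sum_{m=n+1}^{n+L}\phi_m.
\end{align}

Next, $e\cdot k_m=\ell_m+O(\varepsilon^{3/4}/\pi_0)=(1+o(1))\ell_m$ by \eqref{apriori}. Hence, \eqref{kalman}, \eqref{quiet2}, and \eqref{flat} give
$$
R_m=Q_m\frac{V_m(e\cdot k_m)^2}{U_mU_{m-1}}=(1+o(1))\alpha_m\ell_n^2,\qquad \phi_m=(1+o(1))(n+L-m)\ell_n.
$$
All terms in \eqref{unwind} are nonnegative, and so \eqref{unwind} implies
$$
2\sum_{l=0}^{L-1}(L-l)R_{n+l}\ge(1-o(1))\frac{L(L-1)}2\ell_n.
$$
We sum this over the good windows with $n>n_0$. On the left, only rounds $m\in(n_0,\tau)$ occur, and each $R_m\ge0$ receives a total weight of at most $L(L+1)$. Therefore,
$$
\sum_{n_0<m<\tau}R_m\ge\frac{L-1}{2(L+1)}(\pi_{n_0}-\pi_\tau)-o(\pi_0).
$$
Because $L$ is arbitrary and $\pi_{n_0}\le\pi_0$, this proves \eqref{half}.
\end{proof}

\subsection{Two fully informed insiders}

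\begin{lemma}\label{lem_two}
Let $\delta\in(0,1)$ and $\Gamma_\delta:=2+2\log(2/\delta)$. There is $\varepsilon_\delta>0$, depending only on $(M,\delta)$, such that every linear equilibrium with $\rho_1,\rho_2\ge1-\varepsilon_\delta$ satisfies
\begin{align}\label{two}
\pi_0\le\max\{1/\varepsilon_\delta,\ \Gamma_\delta\pi_\tau\}.
\end{align}
\end{lemma}

\begin{proof}
If not, there is a sequence of linear equilibria with $\rho_1,\rho_2\to1$, $\pi_0\to\infty$, and $\pi_0>\Gamma_\delta\pi_\tau$. Lemma \ref{lem_half} applies to both insiders. Together with Lemma \ref{lem_J}.3, it gives
$$
\pi_n\ge\pi_{1,n}+\pi_{2,n}\ge\frac{Q_{1,n}}{U_{1,n}}+\pi_n-\pi_\tau-o(\pi_0),
$$
uniformly in $n<\tau$. Thus, $Q_{1,n}/U_{1,n}\le\pi_\tau+o(\pi_0)$, and for $0<m<\tau$,
$$
R_{1,m}=\frac{Q_{1,m}}{U_{1,m}}\Big(1-\frac{U_{1,m}}{U_{1,m-1}}\Big)\le\big(\pi_\tau+o(\pi_0)\big)\log\frac{U_{1,m-1}}{U_{1,m}}.
$$
We have $U_{1,0}=1$, and eventually $U_{1,\tau-1}\ge\delta/2$. Summing over $m$ and using \eqref{half} with $n_0=0$ gives
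$$
\tfrac12(\pi_0-\pi_\tau)\le\pi_\tau\log(2/\delta)+o(\pi_0).
$$
Hence, $\pi_0\le(\Gamma_\delta-1)\pi_\tau+o(\pi_0)\le(1-1/\Gamma_\delta)\pi_0+o(\pi_0)$, which is impossible.
\end{proof}

\subsection{Remaining proof of Theorem \ref{thm_vanish}}

\begin{proof}[Proof of Theorem \ref{thm_vanish}]
We label the two insiders in question 1 and 2. Note that $\Gamma_\delta\sqrt\delta\to0$ as $\delta\downarrow0$, and that either $G_\tau\le\delta$ or $\pi_\tau=\pi_N=0$.

\medskip\noindent
1. Let $\bar\pi_N$ be the supremum of $\pi_0$ over all linear equilibria with $M$ insiders, at least two of them fully informed, and at most $N$ rounds. By \eqref{profit}, $\bar\pi_N\le\sqrt N$.

Consider such an equilibrium and a round $n$ before the last. The normal vector $\ts-\hs_n$ is independent of $\sF_n$ and of the later noise. By \eqref{rules}, the later orders and price changes depend on the past only through $\ts-\hs_n$. After a change of units, the remaining rounds therefore form a linear equilibrium for the signals $e_i\cdot(\ts-\hs_n)/\sqrt{U_{i,n}}$ and the value $v\cdot(\ts-\hs_n)/\sqrt{G_n}$. Indeed, the prices are still conditional expectations, and a profitable deviation there would be profitable in the original market. Insiders 1 and 2 remain fully informed, and so
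\begin{align}\label{restart}
\pi_n\le\bar\pi_N\sqrt{G_n}.
\end{align}

Fix $\delta$ with $\Gamma_\delta\sqrt\delta\le\frac12$. By \eqref{two} and \eqref{restart}, $\bar\pi_N\le\max\{1/\varepsilon_\delta,\frac12\bar\pi_N\}$. Therefore, $\bar\pi_N\le1/\varepsilon_\delta$, which gives the upper bound on $\Pi=\pi_0/\sqrt N$. Because $U_{1,n}=\gamma_{1,n}=G_n$, \eqref{oneround} and \eqref{restart} give
$$
\ell_n\ge\frac{G_{n-1}}{16M\pi_{n-1}}\ge c\sqrt{G_{n-1}},\qquad c:=\frac{\varepsilon_\delta}{16M}.
$$
Consequently, $\pi_0\ge\ell_1\ge c$, and \eqref{ell} gives $G_n\le(1-c^2)G_{n-1}$. These are the remaining two bounds.

\medskip\noindent
2. Choose $\delta$ with $\Gamma_\delta\sqrt\delta\le\epsilon$. By \eqref{profit}, $\pi_\tau\le\sqrt{N\delta}$. If $\rho_1,\rho_2\ge1-\varepsilon_\delta$, then \eqref{two} gives
$$
\Pi\le\max\Big\{\frac1{\varepsilon_\delta\sqrt N},\ \epsilon\Big\}.
$$
The claim follows with $\epsilon':=\min\{\varepsilon_\delta,(\epsilon\varepsilon_\delta)^2\}$.
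\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Armilio, P., L. Campi, and U. \c{C}etin (2026): A Kyle-Back mean-field model with a large population of insiders. arXiv:2612.30973.

Back, K. (1992): Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.

Back, K., C. H. Cao, and G. A. Willard (2000): Imperfect competition among informed traders. \emph{Journal of Finance} 55, 2117--2155.

Choi, J. H., and K. Larsen (2026): Existence and convergence of discrete-time Kyle models with multiple insiders. arXiv:2607.15057.

Colla, P., and A. Mele (2010): Information linkages and correlated trading. \emph{Review of Financial Studies} 23, 203--246.

Foster, F. D., and S. Viswanathan (1994): Strategic trading with asymmetrically informed traders and long-lived information. \emph{Journal of Financial and Quantitative Analysis} 29, 499--518.

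Foster, F. D., and S. Viswanathan (1996): Strategic trading when agents forecast the forecasts of others. \emph{Journal of Finance} 51, 1437--1478.

Holden, C. W., and A. Subrahmanyam (1992): Long-lived private information and imperfect competition. \emph{Journal of Finance} 47, 247--270.

Huberman, G., and W. Stanzl (2004): Price manipulation and quasi-arbitrage. \emph{Econometrica} 72, 1247--1275.

Kyle, A. S. (1985): Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.

Lambert, N. S., M. Ostrovsky, and M. Panov (2018): Strategic trading in informationally complex environments. \emph{Econometrica} 86, 1119--1157.

Ostrovsky, M. (2012): Information aggregation in dynamic markets with strategic traders. \emph{Econometrica} 80, 2595--2647.

Postlewaite, A., and D. Schmeidler (1986): Implementation in differential information economies. \emph{Journal of Economic Theory} 39, 14--33.

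\endgroup

\end{document}
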